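\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\fks}{\textup{\textsc{Fair-$k$-Sup}}}
\newcommand{\fksd}{\textup{\textsc{Fair-$k$-Sup}-$\varnothing$}}

\title{Fair Clustering by One Bottleneck Assignment:\\ A Short Proof of the $3$-Approximation for Fair $k$-Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair $k$-supplier problem, we choose at most $k$ facilities, including a required number from each of several groups, so that every client is close to a chosen facility. For disjoint groups and $n$ data points, Gadekar, Gionis and Thejaswi gave a $3$-approximation in time $O((kn+k^2\sqrt{k})\log n\log k)$. The factor is optimal unless $\mathrm{P}=\mathrm{NP}$. Their algorithm orders the clients farthest-first and runs nested searches for a prefix of this order and a radius within which the prefix can be matched to the groups.

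We give a simpler proof. Capping the distances from each client turns the whole problem into one bottleneck assignment on a $(k+1)\times(k+1)$ matrix, so there is no prefix to search for. The analysis consists of two inequalities, each using the triangle inequality once. The running time falls to $O(kn+k^2\sqrt{k}\log k)$, and the same lemma gives their theorem for intersecting groups. A separate argument solves the assignment in time $O(kn)$ by plain augmenting paths.
\end{abstract}

\noindent\textbf{Keywords:} Algorithmic Fairness $\cdot$ Fair Clustering $\cdot$ Bottleneck Assignment

\section{Introduction}

A summary of a dataset is a small set of representatives such that every record resembles one of them. Consider a news digest with room for $k$ articles. Each story of the day should be close to an article in the digest, only licensed articles may be used, and each region is promised a minimum number of articles. This is an instance of the \emph{fair $k$-supplier problem}: the stories are clients, the licensed articles are facilities, and the regions are groups. When clients and facilities coincide, it is the fair $k$-center problem of Kleindessner et al.~\cite{KAM}.

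Gadekar, Gionis and Thejaswi~\cite{GGT} lowered the approximation factor for fair $k$-supplier from $5$~\cite{CJWXY} to the optimal value $3$. Their main theorem achieves this in near-linear time for disjoint groups. Most of the work in its proof is due to the running time. If the optimal cost $\opt$ is known, it suffices to take a maximal set of clients pairwise more than $2\,\opt$ apart and match them to the groups, as in the matroid center algorithm of Chen et al.~\cite{CLLW}. But there are quadratically many candidates for $\opt$, too many to list. The fast algorithms~\cite{JNN,GGT} therefore order the clients farthest-first and search for two unknowns, a prefix of the order and a matching radius. We show that one assignment problem accounts for both.

\xhdr{Our contributions}
Table~\ref{tab:results} compares the running times.
\begin{itemize}
\item We give a short proof of the main theorem of~\cite{GGT}, including its hardness part, with a smaller running time (Theorem~\ref{thm:main}). The only outside results used are the Hopcroft--Karp matching algorithm and the NP-hardness of dominating set.
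\item We derive their theorem for intersecting groups from the same lemma (Theorem~\ref{thm:general}).
\item We show that the algorithm can be run in time $O(kn)$, without sorting, binary search or Hopcroft--Karp (Theorem~\ref{thm:linear}). The other two theorems do not depend on this.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Running times of $3$-approximations for $n$ points, $t$ groups and $k$ centers.}
\label{tab:results}
\footnotesize
\begin{tabular}{llll}
\toprule
Groups & Theorems 1 and 2 of~\cite{GGT} & Theorems~\ref{thm:main} and~\ref{thm:general} here & With Theorem~\ref{thm:linear}\\
\midrule
Disjoint & $O((kn+k^2\sqrt{k})\log n\log k)$ & $O(kn+k^2\sqrt{k}\log k)$ & $O(kn)$\\
Intersecting & $O(2^{tk}tn(kn+k^2\sqrt{k})\log n\log k)$ & $O(2^{tk}(kt+kn+k^2\sqrt{k}\log k))$ & $O(2^{tk}k(t+n))$\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Our techniques}
The rows of our matrix are the first $k+1$ clients of Gonzalez's farthest-first order~\cite{Gon}. The columns are the $k$ places to be filled in a solution, together with one empty column. An entry is the distance from the client to the nearest facility eligible for the place, \emph{capped at half the distance from the client to its predecessors}. A client that shares an optimal facility with a predecessor is then cheap in every column, so the bottleneck value is at most $\opt$. Conversely, the empty column forces some cap to be paid, and a small cap certifies that the preceding clients are close to all others.

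\xhdr{Roadmap}
Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:algorithms} proves Theorems~\ref{thm:main} and~\ref{thm:general} in full. Section~\ref{sec:related} gives the sources of the ingredients, and Section~\ref{sec:conclusions} concludes. Theorem~\ref{thm:linear} is proved in Appendix~\ref{app:linear}.

\section{Problem definition}
\label{sec:problem}

We write $[m]=\{1,\dots,m\}$ and $d(c,A)=\min_{a\in A}d(c,a)$, with $d(c,\emptyset)=\infty$.

\begin{definition}[The fair $k$-supplier problem]
The input consists of a metric space $(U,d)$ on $n$ points, nonempty sets $C$ of clients and $F$ of facilities with $U=C\cup F$, groups $G_1,\dots,G_t$ with union $F$, integer requirements $\alpha_1,\dots,\alpha_t\ge0$, and an integer $k\ge1$. A set $S\subseteq F$ is \emph{feasible} if $|S|\le k$ and $|S\cap G_g|\ge\alpha_g$ for every $g\in[t]$. We seek a feasible set minimizing $\cost(S)=\max_{c\in C}d(c,S)$, and denote the minimum by $\opt$.
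\end{definition}

We call the problem \fks{} in general and \fksd{} when the groups are disjoint. Evaluating a distance takes constant time, and logarithms in time bounds are read as at least $1$. We may assume that $k\le|F|$ and that no group is empty. An instance with disjoint groups has a feasible set exactly when $\sum_g\alpha_g\le k$ and $\alpha_g\le|G_g|$ for all $g$, and we assume that it has one.

\begin{remark}
\label{rem:slots}
Given nonempty sets $A_1,\dots,A_k\subseteq F$, called \emph{slots}, a \emph{selection} is a set $\{f_1,\dots,f_k\}$ with $f_j\in A_j$, where the $f_j$ need not be distinct. For \fksd{} we take as slots $\alpha_g$ copies of each $G_g$ and $k-\sum_g\alpha_g$ copies of $F$. Then the following hold.
\begin{enumerate}
\item[(a)] \emph{Every nonempty feasible set $S$ is a selection.} Place $\alpha_g$ distinct members of $S\cap G_g$ in the copies of $G_g$. As the groups are disjoint, at most $k-\sum_g\alpha_g$ members of $S$ remain. Place them in copies of $F$, and fill any unused copy with an arbitrary member of $S$.
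\item[(b)] \emph{Every selection extends to a feasible set in time $O(n)$.} For each $g$, enlarge the set of facilities taken from the copies of $G_g$ to $\alpha_g$ members of $G_g$. There is still at most one facility per slot.
\end{enumerate}
\end{remark}

\section{Approximation algorithms}
\label{sec:algorithms}

We treat disjoint groups first. The following statement contains Theorem~1 of~\cite{GGT}.

\begin{theorem}
\label{thm:main}
\fksd{} has a deterministic $3$-approximation algorithm running in time $O(kn+k^2\sqrt{k}\log k)$. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial-time $(3-\epsilon)$-approximation for any $\epsilon>0$.
\end{theorem}

\xhdr{Algorithm overview and comparison with previous work}
The proof in~\cite{GGT} first shows, by cases, that every client is within $2\,\opt$ of the first $k$ clients of the farthest-first order. It then defines a critical prefix, which ends when the order first revisits an optimal cluster, and a radius for this prefix. It proves that the prefix can be matched to the groups within that radius. Finally, it looks for the prefix and the radius by nested binary searches. Since the critical prefix is defined through an unknown optimum, this route also requires an argument that the outer search reaches an equally good prefix. For fair $k$-center, Jones et al.~\cite{JNN} likewise use two searches, one for the longest prefix that can be matched within half its separation and one for the best radius for that prefix.

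Algorithm~\ref{alg:main} instead writes down one matrix and solves the standard bottleneck assignment problem on it. It never chooses a prefix or compares two prefixes. Its analysis needs neither Gonzalez's approximation guarantee nor the monotonicity of the farthest-first distances. In Line~\ref{lin:order}, the client $c_1$ is arbitrary and $r_1=\infty$. If the clients run out, they repeat, with $r_i=0$.

\begin{algorithm}[ht]
\caption{Selection by one bottleneck assignment}
\label{alg:main}
\DontPrintSemicolon
\KwIn{clients $C$ and slots $A_1,\dots,A_k$}
\KwOut{a selection $T$}
For $i=1,\dots,k+1$, let $c_i\in C$ be farthest from $\{c_1,\dots,c_{i-1}\}$, and let $2r_i$ be its distance to that set\label{lin:order}\;
Set $A_{k+1}=\emptyset$ and $w_{ij}=\min\{d(c_i,A_j),\,r_i\}$ for $i,j\in[k+1]$\label{lin:matrix}\;
Find a permutation $\pi$ of $[k+1]$ minimizing $\lambda=\max_i w_{i,\pi(i)}$\label{lin:assign}\;
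For each $i$ with $\pi(i)\le k$, put into $T$ a facility of $A_{\pi(i)}$ nearest to $c_i$\label{lin:open}\;
\end{algorithm}

\begin{lemma}
\label{lem:main}
For any slots and any selection $S$, Algorithm~\ref{alg:main} satisfies $\lambda\le\cost(S)$ and $\cost(T)\le3\lambda$.
\end{lemma}

\begin{proof}
Let $S=\{f_1,\dots,f_k\}$ with $f_j\in A_j$, and let $\rho=\cost(S)$. Each row $i=1,\dots,k+1$ in turn asks for a column $j\le k$ with $d(c_i,f_j)\le\rho$. If the column is free, the row takes it, and $w_{ij}\le\rho$. If an earlier row $h$ has taken it, then
\[
2r_i\le d(c_i,c_h)\le d(c_i,f_j)+d(f_j,c_h)\le2\rho,
\]
so every entry of row $i$ is at most $\rho$. Give these rows the leftover columns at the end. This permutation shows that $\lambda\le\rho$.

The row that $\pi$ assigns to the empty column has $r_i\le\lambda$. Let $i$ be the first row with $r_i\le\lambda$; then $i>1$, as $r_1=\infty$. Because $c_i$ was farthest, every client $c$ is within $2r_i\le2\lambda$ of some $c_h$ with $h<i$. Since $w_{h,\pi(h)}\le\lambda<r_h$, this entry equals $d(c_h,A_{\pi(h)})$. Hence $d(c_h,T)\le\lambda$, and $d(c,T)\le3\lambda$.
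\end{proof}

\xhdr{Proof of Theorem~\ref{thm:main}}
Run Algorithm~\ref{alg:main} on the slots of Remark~\ref{rem:slots}. By~(a), an optimal solution is a selection, so Lemma~\ref{lem:main} gives $\cost(T)\le3\,\opt$. By~(b), $T$ extends to a feasible set, which costs no more.

\xhdr{Time complexity}
Line~\ref{lin:order} takes time $O(kn)$ if each client keeps its distance to the clients chosen so far. One pass over $F$ finds the facility nearest to $c_i$ in every group and in $F$, so Lines~\ref{lin:matrix} and~\ref{lin:open} take time $O(kn+k^2)=O(kn)$. In Line~\ref{lin:assign}, $\lambda$ is the least entry $x$ for which the bipartite graph $\{(i,j):w_{ij}\le x\}$ has a perfect matching. Sort the entries and use binary search. A maximum matching in a bipartite graph on $v$ vertices can be found in time $O(v^2\sqrt{v})$~\cite{HK}, so this takes time $O(k^2\sqrt{k}\log k)$.

\xhdr{Hardness of approximation}
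We recall the standard reduction for $k$-supplier (see~\cite{HS}). It is NP-hard to decide whether a graph has a dominating set of size at most $k$~\cite{GJ}. Create a client and a separate facility for each vertex. A client and a facility are at distance $1$ if their vertices are equal or adjacent, and at distance $3$ otherwise. All other pairs of distinct points are at distance $2$. The triangle inequality could fail only as $3>1+1$, but two steps of length $1$ join two clients or two facilities. Split the facilities into two groups with requirement $0$. The feasible sets of cost $1$ are the dominating sets of size at most $k$, and all others cost at least $3$. A $(3-\epsilon)$-approximation therefore decides the question.\hfill$\square$

\medskip
Lemma~\ref{lem:main} holds for arbitrary slots. For intersecting groups we can thus enumerate the slots, following Thejaswi et al.~\cite{TGOO}, and recover Theorem~2 of~\cite{GGT}.

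\begin{theorem}
\label{thm:general}
\fks{} has a deterministic $3$-approximation algorithm running in time $O(2^{tk}(kt+kn+k^2\sqrt{k}\log k))$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, it has no $(3-\epsilon)$-approximation in time $\varphi(k,t)\,n^{O(1)}$, for any $\epsilon>0$ and computable $\varphi$.
\end{theorem}

\xhdr{Proof}
The \emph{type} of a facility is the vector in $\{0,1\}^t$ recording the groups that contain it. Partition $F$ into classes by type. Call a list $A_1,\dots,A_k$ of classes \emph{valid} if each class $Q$ occurs at most $|Q|$ times and the $k$ types sum to at least $(\alpha_1,\dots,\alpha_t)$ in every coordinate. Run Algorithm~\ref{alg:main} on each valid list. Enlarge its output until each class contributes as many facilities as it has occurrences in the list. This makes the output feasible. Return the cheapest set found, or report infeasibility if no list is valid.

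Adding facilities neither raises the cost nor violates a requirement, so a feasible instance has an optimal solution of size exactly $k$. The classes of its members form a valid list, for which it is a selection. By Lemma~\ref{lem:main}, that run costs at most $3\,\opt$.

\xhdr{Time complexity}
Splitting $F$ by one group after another yields the classes in time $O(tn)$. There are at most $2^{tk}$ lists. Each is checked in time $O(kt+n)$ and processed in time $O(kn+k^2\sqrt{k}\log k)$ as above, including the evaluation of the cost.

\xhdr{Hardness of approximation}
The reduction above preserves $k$ and has $t=2$. Dominating set is $\mathrm{W}[2]$-hard with parameter $k$~\cite{DF}.\hfill$\square$

\xhdr{Solving the assignment in linear time}
So far, Line~\ref{lin:assign} has ignored the origin of the matrix. Using it removes the term $k^2\sqrt{k}\log k$ from both theorems, as Appendix~\ref{app:linear} shows.

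\begin{theorem}
\label{thm:linear}
For the slots used in Theorems~\ref{thm:main} and~\ref{thm:general}, Line~\ref{lin:assign} of Algorithm~\ref{alg:main} can be carried out in time $O(kn)$. In particular, \fksd{} has a $3$-approximation in time $O(kn)$.
\end{theorem}

\section{Related work}
\label{sec:related}

The farthest-first order is due to Gonzalez~\cite{Gon}. The principle that well-separated clients use different optimal facilities underlies the $3$-approximation of Hochbaum and Shmoys~\cite{HS} for $k$-supplier. The lower bound of $3$ also appears in that paper, and its parameterized form in Goyal and Jaiswal~\cite{GoJ}. Chen et al.~\cite{CLLW} combined the principle with matroid intersection to obtain the factor $3$ for matroid center. Their proof is short and adapts to suppliers, but it ranges over all pairwise distances and does not give the running time of Theorem~\ref{thm:main}. Thejaswi~\cite{The} showed that $3$ is optimal for fair $k$-center too, even with positive requirements.

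The closest works are~\cite{GGT} and Jones et al.~\cite{JNN}. The latter gives a $3$-approximation for fair $k$-center in time $O(kn)$, using binary searches and Dinic's algorithm on an incrementally maintained network; see~\cite{JNN2} for an extension to range constraints. We owe three ideas to it: matching farthest-first points to groups, the role of half the farthest-first distance, and the count of edges through disjoint balls used in Appendix~\ref{app:linear}. The copies of the groups and of $F$ in Remark~\ref{rem:slots} are taken from~\cite{GGT}. The scheme of a critical prefix and a matching is also used in later work on committee selection~\cite{GGTT}. What we add is the capped matrix with its empty column, and Lemma~\ref{lem:main}.

The threshold method for bottleneck assignment is classical~\cite{BDM}, and the appendix adapts the augmenting-path method for that problem~\cite{DZ}. Chierichetti et al.~\cite{CKLV} used bottleneck matching under a different notion of fairness, to pair points of opposite colors.

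\section{Conclusions, limitations and open problems}
\label{sec:conclusions}

\xhdr{Conclusions}
One bottleneck assignment gives the optimal approximation factor for fair $k$-supplier with disjoint groups. Its value also certifies the output $S$, since $\lambda\le\opt\le\cost(S)\le3\lambda$. Gadekar et al.~\cite{GGT} asked for a linear-time algorithm. Theorem~\ref{thm:linear} provides one in the sense of~\cite{JNN}, namely time $O(kn)$.

\xhdr{Limitations}
The approximation factors, the hardness reduction and the enumeration of types are not new. We ran no experiments, so our comparisons concern worst-case bounds only.

\xhdr{Open problems}
It would be interesting to find an equally direct reduction when some clients may be discarded as outliers. The first half of Lemma~\ref{lem:main} fails there, because a farthest client need not be near any optimal facility.

\appendix

\section{Proof of Theorem~\ref{thm:linear}}
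\label{app:linear}

Merge equal sets among $A_1,\dots,A_{k+1}$ into one column, whose capacity is the number of copies. Each facility now lies in at most two columns: its group and $F$ in Theorem~\ref{thm:main}, or its class in Theorem~\ref{thm:general}. A \emph{matching} of a set of rows assigns them to columns within the capacities. The capacities sum to $k+1$, so every matching extends to all rows, and a matching of all rows gives a permutation. Also $r_1\ge\dots\ge r_{k+1}$, because $2r_i=\max_{c\in C}d(c,\{c_1,\dots,c_{i-1}\})$.

We maintain a set $H$ of matrix positions, the largest entry $x$ at these positions, and a matching $M\subseteq H$. Initially $H=M=\emptyset$ and $x=0$. Phase $i=1,2,\dots$ starts with $M$ matching the rows $[i-1]$ and has two steps.
\begin{enumerate}
\item While $x<r_i$ and $H$ contains no matching of $[i]$, insert into $H$ a position of smallest entry among the positions in rows $[i]$ outside $H$, and update $x$.
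\item If $x\ge r_i$, extend $M$ arbitrarily to all rows and stop. Otherwise replace $M$ by a matching of $[i]$ in $H$.
\end{enumerate}

\xhdr{Correctness}
Whenever an insertion is due, an optimal assignment uses a position in rows $[i]$ outside $H$. So there is a position to insert, and its entry is at most $\lambda$. Thus $x\le\lambda$ throughout. The procedure stops by phase $k+1$, since a matching of all rows in $H$ puts some row $h$ in the empty column, which gives $x\ge r_h\ge r_{k+1}$. If it stops in phase $i$, all entries in rows $i,\dots,k+1$ are at most $r_i\le x$. The returned assignment therefore has all entries at most $x\le\lambda$, and is optimal.

\xhdr{Number of insertions}
Just before an insertion in phase $i$, we have $x<r_i\le r_h$ for all $h\le i$. So for each position $(h,A)\in H$, some facility of $A$ is within $x$ of $c_h$. For $h'<h\le i$ we have $d(c_{h'},c_h)\ge2r_h>2x$, so a facility is within $x$ of at most one of $c_1,\dots,c_i$. It also lies in at most two columns. Hence $|H|\le2n$ at that moment, and there are at most $2n+1$ insertions in the whole run.

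\xhdr{Time complexity}
Store for each row its smallest entry outside $H$, at an initial cost of $O(k^2)$. An insertion scans these values and recomputes one of them, in time $O(k)$. All insertions together take time $O(kn)$.

To test for a matching of $[i]$, search from row $i$. Move from a row to a column along positions of $H$, and from a column to the rows that $M$ assigns to it. If the search reaches a column with spare capacity, shifting the rows along the path gives the matching. Otherwise the reached rows outnumber the total capacity of their neighboring columns by one, and there is no such matching. During Step~1, $M$ is fixed and $H$ only grows. After an insertion we therefore resume the search, following the new position if its row has been reached. The searching in one phase takes time $O(|H|+k)=O(n)$, and there are at most $k+1$ phases.\hfill$\square$

\end{document}
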